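# Identification of linear dynamic panel data models with multiple persistent regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear fixed effects models for $N$ individuals and $T$ periods when neither the strength of the lagged instruments nor the variance of the initial observations is restricted. With predetermined regressors and unrestricted feedback, point identification can fail for every $T$. Suppose the errors are martingale differences with variance at most $\sigma^2$, the differenced regressors have second moment matrix at least $\lambda I$, and kurtosis is bounded. We prove that the smallest worst case estimation error as $N\to\infty$ is exactly $2\sigma\lambda^{-1/2}\sin(\pi/(4T-2))$. A closed form instrumental variables estimator attains this constant. It also attains the minimax rate $1/T+1/\sqrt{NT}$ for all $T\ge2$ and all $N$ above a constant. A similar upper bound holds, for fixed $T$, for contemporaneously endogenous regressors that are sufficiently persistent. If all variables instead follow a vector autoregression of order $p$ with a constant, nonsingular error covariance matrix, $2p+1$ waves identify the coefficients for all roots and all initial conditions with finite second moments. Under bounds on the coefficients, the error covariance matrix and the kurtosis, the minimax rate for fixed $T$ is then $N^{-1/4}$.

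JEL codes: C13, C23, C26

## 1 Introduction

Empirical work with dynamic panels mostly relies on the Generalized Method of Moments (GMM) and three sets of moment conditions. These are the difference (Dif) conditions of Arellano and Bond (1991), the level (Lev) conditions of Arellano and Bover (1995) and Blundell and Bond (1998), and the non-linear (NL) conditions of Ahn and Schmidt (1995). Each set can lose its identifying power when the series are persistent and the initial observations have a large variance.

For the univariate first-order autoregression, Bun and Kleibergen (2022) show that combinations of these conditions remain informative with more than three waves. The information comes from robust moments, which are products of differences of the data. At a unit root with homoskedastic errors, it accumulates at the rate $N^{-1/4}$. They leave models with additional endogenous regressors for future research. Most applications involve such models, often with regressors as persistent as the dependent variable.

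We analyze what can be learned in these models irrespective of persistence and initial conditions. The answer depends on whether the feedback from past errors to the regressors is restricted.

With unrestricted feedback, the positive result for the autoregression does not carry over. One additional predetermined regressor can destroy point identification, for any number of periods and even with Gaussian, homoskedastic errors. The failure is, however, limited in size. Let $\sigma^2$ bound the error variances from above and let $\lambda$ bound the second moments of the differenced regressors from below. Under a kurtosis bound, the smallest error that can be guaranteed as $N\to\infty$ is

$$\frac{\sigma}{\sqrt\lambda}\,\gamma_T,\qquad \gamma_T=2\sin\frac{\pi}{4T-2}\approx\frac{\pi}{2T}.\tag{1}$$

This holds for any fixed number of regressors. Instead of instrument relevance, it requires only that the regressors vary over time.

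We attain (1) with a sine-weighted version of the Lev moments that depends on differenced data alone. Its Jacobian is nonsingular in every sample in which the differenced regressors are not collinear. The resulting estimator is also rate optimal in long panels. It delivers a bounded confidence set that can be combined with any identification robust test. For fixed $T$, a two stage version covers contemporaneously endogenous regressors that are sufficiently persistent.

When the feedback is described by a vector autoregression (VAR) with a constant, nonsingular error covariance matrix, point identification is restored at every parameter value. We express the coefficients through least squares regressions and one matrix square root. Under boundedness conditions, this shows that $N^{-1/4}$ is the worst possible rate in any dimension, whatever the unit roots, cointegration and initial conditions.

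Identification robust inference builds on Stock and Wright (2000) and Kleibergen (2005). Recent panel procedures include those of Kruiniger (2026), Andrews, Li and Zheng (2026) and Mikusheva, Sølvsten and Jing (2026). The last two allow for general predetermined regressors and establish coverage under weak identification. Our question is how much precision can be guaranteed. Chamberlain (2022) and Lee (2026) study failures of point identification caused by heterogeneous coefficients, and Lee obtains closed form bounds from quadratic moment restrictions. In our model the coefficients are homogeneous.

The estimator draws on two existing ideas. So and Shin (1999) and Everaert (2013) subtract backward means, and the latter accepts a small inconsistency for fixed $T$. Armstrong and Kolesár (2021) weight approximately valid moments to control worst case bias. To our knowledge, the weights, the constant (1) and the matching lower bound are new.

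For short panel VARs, Binder, Hsiao and Pesaran (2005) develop likelihood methods that allow for unit roots. Juodis (2018) shows that the unrestricted transformed likelihood can violate global identification with three waves. Bun, Carree and Juodis (2017) discuss how non-negativity of the effect variance selects among likelihood solutions in the scalar model. We use the matrix version of that restriction. Bai and Mones (2025) study global identification with interactive effects. The quartic root rate at the scalar unit root is known, see Kruiniger (2013). We add the identification formula and the uniform upper bound.

Section 2 sets out the model and the identification problem. Section 3 introduces the weighted moments and proves their optimality. Section 4 treats VARs and Section 5 concludes. All proofs are in the Appendix.

We write $|q|$ for the Euclidean norm, $|q|_G=(q'Gq)^{1/2}$, and $\|\cdot\|$ for the operator norm. Matrix inequalities are in the positive semi-definite order. The average over individuals is $E_N$, and $\|\xi\|_N=(E_N\xi^2)^{1/2}$. We often drop the index $i$. "Uniformly" means over all data generating processes (DGPs) that satisfy the stated assumptions with given constants and dimensions.

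## 2 Dynamic panel data models with multiple regressors

### 2.1 Model and moment conditions

Consider

$$y_{it}=x_{it}'\beta+c_i+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{2}$$

with $T\ge2$. The $K$-dimensional vector $x_{it}$ may contain lags of $y_{it}$. Fix $\sigma>0$, $\lambda>0$ and $\kappa\ge3$.

**Assumption 1.**

**a.** *The vectors $(c_i,x_{i1},\dots,x_{iT},u_{i1},\dots,u_{iT})$ are i.i.d. over $i$.*

**b.** *$E[u_{it}\mid c_i,x_{i1},\dots,x_{it},u_{i1},\dots,u_{i,t-1}]=0$ and $Eu_{it}^2\le\sigma^2$.*

**c.** *$E[\Delta x_{it}\Delta x_{it}']\ge\lambda I_K$ for $t=2,\dots,T$.*

**d.** *Every linear combination $\xi$ of the elements of $\Delta x_{i2},\dots,\Delta x_{iT},u_{i1},\dots,u_{iT}$ satisfies*

$$E\xi^4\le\kappa(E\xi^2)^2<\infty.\tag{3}$$

Let $\mathcal P$ be the class of these DGPs, with $\beta\in\mathbb R^K$ unrestricted. Assumption 1b makes the regressors predetermined and allows for heteroskedasticity. Assumption 1c excludes time invariant combinations of the regressors. Assumption 1d holds for Gaussian data, and for all linear combinations of independent, mean zero shocks with kurtosis at most $\kappa$. Unit roots and explosive regressors are allowed, and $c_i$ and $x_{i1}$ need not have any moments.

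Write $e_{it}(b)=y_{it}-x_{it}'b$. When the levels have second moments, the usual conditions at $b=\beta$ are

$$\text{Dif: }E[x_{is}\Delta e_{it}]=0\ \ (s<t),\qquad \text{NL: }E[e_{it}\Delta e_{i,t-1}]=0,\qquad \text{Lev: }E[\Delta x_{it}e_{it}]=0.$$

The Lev conditions also need the mean stationarity restriction $E[\Delta x_{it}c_i]=0$.

### 2.2 Identification issues

The Jacobian of the Dif conditions vanishes when $x_{it}$ is a random walk. Our first result shows that no other implication of Assumption 1 repairs this in general.

**Theorem 1 (Failure of point identification).** *Let $T\ge2$, let $\ell\in\mathbb R^K$ be a unit vector and let $0<g<\gamma_T$. There are two DGPs in $\mathcal P$, with*

$$\beta=g\sigma\lambda^{-1/2}\ell\qquad\text{and}\qquad\beta=-g\sigma\lambda^{-1/2}\ell,$$

*under which the observed data have the same distribution. Both are Gaussian, with i.i.d. $N(0,\sigma^2)$ errors and random walk regressors.*

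**Proof.** In the Appendix.

In these DGPs, each increment of the regressor is correlated with the individual effect and, with the opposite sign, with all earlier errors. The correlations offset the direct effect, so $y$ and $x$ are independent although $\beta\ne0$.

The transformation $y^*_{it}=\theta y^*_{i,t-1}+y_{it}$, with $y^*_{i0}=0$, preserves observational equivalence. Identification therefore also fails in the autoregression with one predetermined regressor, at every value of the autoregressive parameter $\theta$.

## 3 Identification from weighted level moments

### 3.1 Representation of the sample moments

Define the weights

$$\rho_t=\sin\frac{(t-1)\pi}{2T-1},\qquad d_t=\rho_{t+1}-\rho_t,$$

so that $\rho_1=0$ and $d_T=0$. Lemma 1 in the Appendix shows that $\rho=(\rho_2,\dots,\rho_T)'$ and $d=(d_1,\dots,d_{T-1})'$ satisfy

$$|\rho|^2=(2T-1)/4,\qquad |d|=\gamma_T|\rho|<1.\tag{4}$$

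We use the $K$ sample moments

$$f_N(b)=E_N\sum_{t=2}^T\rho_t\Delta x_t\sum_{s=2}^t\rho_s\Delta e_s(b).\tag{5}$$

The inner sum equals $\rho_t\big(e_t-\sum_{s<t}(d_s/\rho_t)e_s\big)$, and the weights $d_s/\rho_t$ sum to one. Hence (5) combines Lev moments in which a backward mean has been subtracted from the residual. Like the robust moments of Bun and Kleibergen (2022), it involves only differenced data. Solving $f_N(b)=0$ gives

$$\hat\beta=\Big(E_N\sum_{2\le s\le t\le T}\rho_t\rho_s\Delta x_t\Delta x_s'\Big)^{-1}E_N\sum_{2\le s\le t\le T}\rho_t\rho_s\Delta x_t\Delta y_s.\tag{6}$$

Let $\hat J$ be the matrix inverted in (6), and put

$$a_t=\rho_t\Delta x_t,\qquad A_t=\sum_{s=2}^ta_s,\qquad z_t=\rho_ta_t+d_tA_t,$$

$$\hat G=E_N\sum_{t=2}^Ta_ta_t',\qquad Z=E_N\sum_{t=2}^Tz_tu_t,\qquad M=\sum_{t=1}^{T-1}d_tu_t.$$

**Theorem 2 (Representation).** *For any data that satisfy (2),*

$$\hat J+\hat J'=\hat G+E_N[A_TA_T'],\qquad f_N(\beta)=Z-E_N[A_TM],\qquad \sum_tz_tz_t'\le4\sum_ta_ta_t'.\tag{7}$$

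*Thus $\hat\beta$ exists whenever $\hat G$ is nonsingular. Moreover, $f_N(\beta+\delta)=0$ implies*

$$|\delta|_{\hat G}^2+\|A_T'\delta+M\|_N^2=\|M\|_N^2+2Z'\delta.\tag{8}$$

**Proof.** In the Appendix.

The first identity in (7) rules out a weak Jacobian. The second splits the moment into a term $Z$, which has mean zero under Assumption 1, and one term that collects all feedback. The feedback term can only be large when $A_T$ is large, but a large $A_T$ also strengthens the Jacobian.

In (8), these two effects combine into a square that can be dropped. The remaining systematic term, $\|M\|_N^2$, does not involve the regressors. The bias is therefore governed by the ratio $|d|/|\rho|$, which the sine weights minimize.

### 3.2 Smallest attainable estimation error

**Theorem 3 (Minimax error).** *Let $0<\alpha<1/2$ and $T\ge2$.*

**a.** *Suppose $\varepsilon=K\sqrt{3\kappa/(\alpha N)}<1$. Under every DGP in $\mathcal P$, with probability at least $1-\alpha$, $\hat\beta$ exists and*

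$$|\hat\beta-\beta|\le\frac{\sigma}{(1-\varepsilon)\sqrt\lambda}\left(\gamma_T+14\sqrt{\frac{\kappa K}{\alpha N(2T-1)}}\right).\tag{9}$$

**b.** *Let $\ell$ be a unit vector. If an estimator of $\ell'\beta$ has error at most $r$ with probability at least $1-\alpha$ under every DGP in $\mathcal P$, then*

$$r\ge\frac{\sigma}{\sqrt\lambda}\max\left\{\gamma_T,\ (1-2\alpha)\sqrt{\frac2{NT}}\right\}.\tag{10}$$

*This remains true if $\mathcal P$ is restricted to Gaussian DGPs with i.i.d. errors and with $c_i$ independent of all regressors and errors.*

**Proof.** In the Appendix.

Define the minimax error as the infimum of the bounds $r$ that some estimator of $\beta$ meets with probability at least $1-\alpha$ throughout $\mathcal P$.

**Corollary 1.** *Fix $K$, $\kappa$ and $\alpha\in(0,1/2)$. For $T\ge2$ and $N\ge12\kappa K^2/\alpha$, the minimax error is of order*

$$\frac{\sigma}{\sqrt\lambda}\Big(\frac1T+\frac1{\sqrt{NT}}\Big).$$

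*It equals $\gamma_T\sigma\lambda^{-1/2}(1+o(1))$ when $N/T\to\infty$. The estimator $\hat\beta$ attains both the rate and the constant. For every $T$, the supremum of the distance between the coefficients of two observationally equivalent DGPs in $\mathcal P$ is $2\gamma_T\sigma\lambda^{-1/2}$.*

The constant takes the following values.

| $T$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\gamma_T$ | 1 | 0.618 | 0.445 | 0.347 | 0.165 | 0.081 |

The upper bound concerns the whole vector, while the lower bound concerns any single coefficient. Projection on one coefficient therefore costs nothing in the worst case as $N/T\to\infty$. The last part of Theorem 3b shows that imposing mean stationarity does not help when the variance of the effects is unrestricted.

The order $1/T$ resembles that of the bias in Nickell (1981), but the within estimator does not attain it uniformly. Take $K=1$, i.i.d. $N(0,\sigma^2)$ errors and

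$$x_t=v_t+\sigma^{-1}\sqrt{3\lambda/T}\sum_{s<t}u_s,$$

with independent $v_t\sim N(0,\lambda/2)$. This DGP is in $\mathcal P$, and

$$E\sum_t(x_t-\bar x)u_t=-\frac{T-1}{2}\,\sigma\sqrt{\frac{3\lambda}{T}},\qquad E\sum_t(x_t-\bar x)^2=\frac{\lambda(T-1)(2T+1)}{2T}.$$

The inconsistency of the within estimator is thus $-\sigma\lambda^{-1/2}\sqrt{3T}/(2T+1)$, which is of order $T^{-1/2}$.

### 3.3 Bounded confidence sets

For fixed $T$, $\hat\beta$ is generally inconsistent, also in cases where GMM is consistent. The two can be combined without knowledge of $\sigma$, $\lambda$ or $\kappa$.

Set one wave aside and label it $t=0$. Let $\tilde y_t=y_t-t^{-1}\sum_{s=0}^{t-1}y_s$, define $\tilde x_t$ likewise, and put

$$\hat s^2=\min_bE_N\sum_{t=1}^{T-1}d_t^2(\tilde y_t-\tilde x_t'b)^2,\qquad \mathrm{CE}=\left\{b:\ |b-\hat\beta|_{\hat G}\le\hat s\Big(1+\frac{\log N}{|d|\sqrt N}\Big)\right\}.$$

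**Theorem 4.** *Let (2) and Assumption 1 hold for the waves $t=0,\dots,T$, and let $Eu_{it}^2\ge\sigma^2/\kappa$. As $N\to\infty$:*

**a.** *$\Pr(\beta\in\mathrm{CE})\to1$, uniformly over DGPs and over $T\ge2$.*

**b.** *With the same uniformity, $\mathrm{CE}$ lies in a ball of radius*

$$(1+o_p(1))\,\frac{\omega_T\sigma}{\sqrt\lambda}\Big(\gamma_T+\frac{2\log N}{\sqrt{N(2T-1)}}\Big),\qquad\omega_T^2=1+\min\Big\{1,\frac{4(1+\log T)}{2T-1}\Big\}.$$

**c.** *For a fixed DGP and fixed $T$, $\mathrm{CE}$ contains, with probability tending to one, any given sequence of random sets that lie within distance $O_p(N^{-1/2})$ of $\beta$.*

**Proof.** In the Appendix.

The factor $\omega_T$ is at most $\sqrt2$ and tends to one as $T$ grows. This factor, the logarithm and the extra wave are the cost of making the set fully data driven.

Now intersect CE with a confidence set obtained from any identification robust test. By part a, its asymptotic coverage is unchanged. By part c, the set itself is asymptotically unchanged if it shrinks at the rate $N^{-1/2}$. By part b, the intersection is bounded even when all lagged instruments are irrelevant. This does not conflict with Dufour (1997), because the failure of identification here is confined to a bounded range.

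### 3.4 Contemporaneously endogenous regressors

Let $x_{it}$ now be correlated with $u_{it}$. Let $h_{i2},\dots,h_{iT}$ be observed instrument vectors of fixed dimension, where $h_{it}$ contains $h_{i,t-1}$ and $\Delta x_{i,t-1}$ for $t\ge3$.

For $t\ge2$, let $\eta_t$ be the residual from the population projection of $\Delta x_t$ on $h_t$. Put $\eta_1=0$ and let $x^*_t=x_t-\eta_t$ be the predictable part of the regressors.

**Assumption 2.**

**a.** *Individuals are i.i.d., $E[h_tu_t]=0$ for $t\ge2$, $E[u_su_t]=0$ for $s\neq t$, and $Eu_t^2\le\sigma^2$.*

**b.** *Condition (3) holds for all linear combinations of $(h_T,\Delta x_T,u_1,\dots,u_T)$.*

**c.** *$\sum_t\rho_t^2E[\Delta x^*_t\Delta x^{*\prime}_t]\ge\lambda|\rho|^2I_K$ and $E[\eta_t\eta_t']\le\tau^2I_K$, where $\gamma_T\tau<\sqrt\lambda$.*

Some condition like 2c is needed. A regressor that equals an individual constant plus white noise can be absorbed into $c_i+u_{it}$.

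Assumption 2c holds in the leading case in which the Dif conditions fail. Let $x_t$ be a random walk whose increments have variance $\tau^2I_K$ and are orthogonal to $h_t$. Then $x_t^*=x_{t-1}$ for $t\ge2$, and we can take $\lambda=\tau^2(1-\rho_2^2/|\rho|^2)$. For every $T\ge3$, this gives $\lambda\ge\tau^2/2>\gamma_T^2\tau^2$.

Let $\hat\eta_t$ be the least squares counterpart of $\eta_t$ and let $\hat x_t=x_t-\hat\eta_t$. Define $\hat\beta_{IV}$ as the solution of

$$E_N\sum_{t=2}^T\rho_t\Delta\hat x_t\sum_{s=2}^t\rho_s\Delta e_s(b)=0.\tag{11}$$

**Theorem 5.** *Under (2) and Assumption 2 with $T$ fixed, uniformly as $N\to\infty$, $\hat\beta_{IV}$ exists with probability tending to one and*

$$|\hat\beta_{IV}-\beta|\le\frac{\gamma_T\sigma}{\sqrt\lambda-\gamma_T\tau}+O_p(N^{-1/2}).$$

**Proof.** In the Appendix.

For predetermined regressors, we can include $\Delta x_t$ in $h_t$. Then $\tau=0$ and the sharp constant (1) is recovered. We do not claim sharpness for $\tau>0$.

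## 4 Identification under vector autoregressive feedback

Theorem 1 relies on the feedback being unrestricted. We now let $y_{it}$ be an $m$-dimensional vector that contains all variables, and consider

$$y_{it}=\Phi_1y_{i,t-1}+\dots+\Phi_py_{i,t-p}+c_i+u_{it},\qquad t=1,\dots,T.\tag{12}$$

The initial observations $w_i=(y_{i0}',\dots,y_{i,1-p}')'$ are observed, so there are $T+p$ waves. A dynamic regression with predetermined regressors is the first equation of (12) when the outcome at $t$ is stacked with the regressors at $t+1$. Fix $C_0\ge2$.

**Assumption 3.**

**a.** *Individuals are i.i.d. and $(c_i,w_i)$ has finite second moments.*

**b.** *The error $u_{it}$ is orthogonal to $c_i$, $w_i$ and $u_{is}$ for $s\ne t$, and $E[u_{it}u_{it}']=\Sigma>0$ for all $t$.*

**c.** *$\|\Phi_j\|\le C_0$ and $C_0^{-1}I\le\Sigma\le C_0I$, and (3) holds for all linear combinations of the observed variables.*

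The second moments of $(c_i,w_i)$ may be singular or arbitrarily large, and mean stationarity is not imposed. Constancy of $\Sigma$ matters. Under time series heteroskedasticity, global identification can fail already in the scalar model, see Alvarez and Arellano (2022).

We use three kinds of population regressions:

- $F_1$ is the residual second moment matrix from projecting $y_1$ on $w$.
- $F_2$ is the residual second moment matrix from projecting $y_2$ on $(w,y_1)$.
- $\Psi_k$ is the coefficient of $y_1$ in the projection of $\Delta y_{1+k}$ on $(w,y_1)$.

With $(\cdot)_+$ setting negative eigenvalues to zero, define

$$B=F_2^{1/2}\big(I-F_2^{1/2}F_1^{-1}F_2^{1/2}\big)_+^{1/2}F_2^{-1/2},\tag{13}$$

where all square roots are symmetric and positive semi-definite.

**Theorem 6 (Global identification).** *Under (12) and Assumptions 3a and 3b with $T\ge p+1$,*

$$\Phi_1=I+\Psi_1-B,\qquad\Phi_k=\Psi_k-\sum_{j=1}^{k-1}\Phi_j\Psi_{k-j},\quad k=2,\dots,p.\tag{14}$$

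*Hence the second moments of $2p+1$ waves identify $\Phi_1,\dots,\Phi_p$ at every parameter value.*

**Proof.** In the Appendix.

The number of waves cannot be reduced, since $\Phi_p$ does not enter the first $p$ equations when $w_i=0$.

Formula (13) has a simple interpretation. The forecast error variance falls from $F_1$ to $F_2$ only because $y_1$ carries information about $c$. The fall reveals the square of the omitted variable bias $B$. Since the effects have a positive semi-definite second moment matrix, exactly one square root is admissible. Taking that root also produces the quartic root rate.

**Theorem 7 (Uniform rate).** *Let (12) and Assumption 3 hold, with $T\ge p+1$ fixed.*

**a.** *Let $\hat\Phi_j$ be given by (13) and (14) with sample regressions, and let $b_{\min}\ge0$ be the smallest eigenvalue of $B$. Uniformly,*

$$\max_j\|\hat\Phi_j-\Phi_j\|=O_p\big(\min\{N^{-1/4},\,N^{-1/2}/b_{\min}\}\big).$$

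**b.** *Suppose the observations have a nonsingular second moment matrix. The same bound holds for any estimator that selects a structure satisfying Assumptions 3a and 3b whose zero mean Gaussian quasi-likelihood is at least that of the true structure. This includes any global maximizer.*

**c.** *For every $\alpha\in(0,1/2)$ there is $c_0>0$ such that, for large $N$, no estimator of $\Phi_1$ has error at most $c_0N^{-1/4}$ with probability at least $1-\alpha$ under all these DGPs.*

**Proof.** In the Appendix.

## 5 Conclusions

We have determined the worst case precision attainable in linear dynamic panels with several persistent regressors. With predetermined regressors and unrestricted feedback, point identification can fail. Under Assumption 1, the unavoidable error is exactly (1) as $N\to\infty$, and sine-weighted level moments attain it. With homoskedastic VAR feedback, $2p+1$ waves always identify the coefficients, and under Assumption 3 the minimax rate is $N^{-1/4}$.

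Two recommendations follow for applied work. First, with predetermined regressors, an identification robust confidence set can be intersected with the ellipsoid of Theorem 4, which makes it bounded at no asymptotic cost in coverage. Second, likelihood estimation of panel VARs should restrict the second moment matrix of the effects and initial observations to be positive semi-definite, since that restriction delivers global identification.

The sharp constant for contemporaneously endogenous regressors remains open, as does the extension to serially correlated errors.

## Appendix. Auxiliary results and proofs

Let $n=T-1$ and let $L$ be the $n\times n$ lower triangular matrix of ones. The first lemma is the discrete Wirtinger inequality of Fan, Taussky and Todd (1955), in the form that we need.

**Lemma 1.** *We have $\|L\|=1/\gamma_T$ and $|d_t|\le\gamma_T$, and (4) holds.*

**Proof of Lemma 1.** The matrix $D=L^{-1}$ takes first differences. Hence $D'D$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal elements $-1$.

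Let $\varphi_k=(2k-1)\pi/(2n+1)$ for $k=1,\dots,n$. The sequence $q_j=\sin(j\varphi_k)$ satisfies $q_0=0$ and $q_{n+1}=q_n$. So $(q_1,\dots,q_n)'$ is an eigenvector with eigenvalue $4\sin^2(\varphi_k/2)$. These $n$ eigenvalues are distinct, and the smallest is $\gamma_T^2$, with eigenvector $\rho$. Thus $\|L\|=1/\gamma_T$ and $|d|=|D\rho|=\gamma_T|\rho|$.

Next, $d_t=\gamma_T\cos((t-\tfrac12)\varphi_1)$, and

$$|\rho|^2=\frac n2-\frac12\sum_{j=1}^n\cos\frac{2\pi j}{2n+1}=\frac n2+\frac14.$$

Finally, $\gamma_T\le\pi/(2T-1)$ gives $|d|^2\le\pi^2/(4(2T-1))<1$. ∎

**Lemma 2.**

**i.** *Let $W_1,\dots,W_J$ be random $k$-vectors, jointly i.i.d. over individuals, such that (3) holds for the linear combinations of each $W_j$. Put $\Gamma=\sum_jEW_jW_j'$ and $\tilde\Gamma=\sum_jE_NW_jW_j'$. With probability at least $1-\kappa k^2/(N\varepsilon^2)$,*

$$(1-\varepsilon)\Gamma\le\tilde\Gamma\le(1+\varepsilon)\Gamma.\tag{15}$$

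**ii.** *Let positive semi-definite matrices satisfy (15) with $\varepsilon<1$, and let $q$ be $\Gamma$-orthogonal to a subspace $H$. The $\tilde\Gamma$-projection of $q$ on $H$ has $\tilde\Gamma$-norm at most $\varepsilon'|q|_\Gamma$, where $\varepsilon'=\varepsilon/\sqrt{1-\varepsilon}$.*

**Proof of Lemma 2.** **i.** The $W_j$ lie in the range of $\Gamma$ almost surely. Restrict to that range and normalize $\Gamma$ to the identity. With $\|\cdot\|_F$ the Frobenius norm, Minkowski's inequality and (3) give

$$E\|\tilde\Gamma-I\|_F^2\le\frac1NE\Big(\sum_j|W_j|^2\Big)^2\le\frac1N\Big(\sum_{j,l}(EW_{jl}^4)^{1/2}\Big)^2\le\frac{\kappa k^2}N.$$

Markov's inequality gives the result.

**ii.** For $h\in H$,

$$|h'\tilde\Gamma q|=|h'(\tilde\Gamma-\Gamma)q|\le\varepsilon|h|_\Gamma|q|_\Gamma\le\varepsilon'|h|_{\tilde\Gamma}|q|_\Gamma.$$

Take $h$ equal to the projection. ∎

**Lemma 3.** *For symmetric matrices $X,Y\ge0$,*

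$$\|X-Y\|\max\{\|X-Y\|,\lambda_{\min}(Y)\}\le\|X^2-Y^2\|.$$

**Proof of Lemma 3.** This is a standard argument. Let $q$ be a unit eigenvector of $X-Y$ with eigenvalue $\mu$, where $|\mu|=\|X-Y\|$. From $X^2-Y^2=X(X-Y)+(X-Y)Y$ we get

$$q'(X^2-Y^2)q=\mu(q'Xq+q'Yq).$$

The two terms in parentheses are non-negative and differ by $\mu$. Their sum is therefore at least $|\mu|$, and it is also at least $\lambda_{\min}(Y)$. ∎

**Proof of Theorem 1.** By rescaling and rotation, take $\sigma=\lambda=1$ and let $\ell$ be the first unit vector. Let the other regressors be independent standard Gaussian random walks with zero coefficients. It then suffices to treat $K=1$.

By Lemma 1, $V=I_n-g^2LL'$ is positive definite. Draw $u\sim N(0,I_T)$ and, independently, $\zeta=(\zeta_2,\dots,\zeta_T)'\sim N(0,V)$. With $\iota$ a vector of ones, set

$$x_1=0,\qquad\Delta x_t=\zeta_t-g\sum_{s<t}u_s,\qquad c=g\,\iota'V^{-1}\zeta,\qquad y_t=-gx_t+c+u_t.$$

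The increments of $x$ have covariance matrix $V+g^2LL'=I_n$. The error $u_t$ is independent of $(\zeta,u_1,\dots,u_{t-1})$, which determines $(c,x_1,\dots,x_t)$. So Assumption 1 holds with $\beta=-g$.

Since $\operatorname{cov}(\Delta x_t,c)=g$, we have for all $s$ and $t$

$$\operatorname{cov}(\Delta x_t,y_s)=-g\,1\{t\le s\}+g-g\,1\{s<t\}=0.$$

Thus $x$ and $y$ are independent, mean zero Gaussian vectors, and $(y,-x)$ has the same distribution as $(y,x)$. But $y_t=g(-x_t)+c+u_t$, so $(y,-x)$ satisfies (2) and Assumption 1 with $\beta=g$. ∎

**Proof of Theorem 2.** We have $\hat J=E_N\sum_{s\le t}a_ta_s'$. Adding its transpose counts each off-diagonal pair once and each diagonal pair twice, which gives the first identity.

Summation by parts, with $\rho_1=0$, gives $\sum_{s=2}^t\rho_s\Delta u_s=\rho_tu_t-\sum_{s<t}d_su_s$. With $A_1=0$ and $d_T=0$,

$$\sum_{t=2}^Ta_t\sum_{s=2}^t\rho_s\Delta u_s=\sum_{t=2}^T\rho_ta_tu_t-\sum_{s=1}^{T-1}d_su_s(A_T-A_s)=\sum_{t=2}^Tz_tu_t-A_TM.$$

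This is the second identity.

For $q\in\mathbb R^K$, let $v=(q'a_2,\dots,q'a_T)'$. The vector $(q'z_2,\dots,q'z_T)'$ equals $\operatorname{diag}(\rho)v+\operatorname{diag}(d_2,\dots,d_T)Lv$. By Lemma 1, its norm is at most $(1+\gamma_T\|L\|)|v|=2|v|$. This proves the inequality in (7).

Finally, $f_N(\beta+\delta)=0$ means $\hat J\delta=f_N(\beta)$. Multiplying by $2\delta'$ gives

$$|\delta|^2_{\hat G}+\|A_T'\delta\|_N^2=2Z'\delta-2E_N[MA_T'\delta].$$

Completing the square yields (8). ∎

**Proof of Theorem 3.** **a.** Let $G=E\hat G$, so $G\ge\lambda|\rho|^2I_K$. Let $\delta=\hat\beta-\beta$. When $\hat G$ is nonsingular, (8) gives $|\delta|^2_{\hat G}\le\|M\|_N^2+2|Z|_{\hat G^{-1}}|\delta|_{\hat G}$, and hence

$$|\delta|_{\hat G}\le\|M\|_N+2|Z|_{\hat G^{-1}}.\tag{16}$$

By Assumption 1b, $EM^2=\sum_td_t^2Eu_t^2\le\sigma^2|d|^2$, and the $z_tu_t$ are martingale differences. For any linear combination $\xi$ of $z_t$, the Cauchy–Schwarz inequality and (3) give $E[\xi^2u_t^2]\le\kappa\sigma^2E\xi^2$. With (7), this yields

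$$E|Z|^2_{G^{-1}}\le\frac{\kappa\sigma^2}N\sum_tE[z_t'G^{-1}z_t]\le\frac{4\kappa K\sigma^2}N.\tag{17}$$

By Lemma 2i and Markov's inequality, each of the following events has probability at least $1-\alpha/3$:

$$\hat G\ge(1-\varepsilon)G,\qquad\|M\|_N^2\le(1+\varepsilon)\sigma^2|d|^2,\qquad|Z|^2_{G^{-1}}\le\frac{12\kappa K\sigma^2}{\alpha N}.$$

On their intersection, (16) and $1+\varepsilon\le(1-\varepsilon)^{-1}$ imply

$$\sqrt\lambda\,|\rho|\,|\delta|\le|\delta|_G\le\frac{\sigma}{1-\varepsilon}\Big(|d|+2\sqrt{\frac{12\kappa K}{\alpha N}}\Big).$$

Now use (4) and $4\sqrt{12}<14$.

**b.** We use Le Cam's two point argument. Suppose two DGPs have $\ell'\beta=\pm r_0$, and the total variation distance between their sample distributions is below $1-2\alpha$. If $r<r_0$, the events that the estimator is within $r$ of $r_0$ and of $-r_0$ are disjoint. They cannot both have probability at least $1-\alpha$ under the respective DGPs. Hence $r\ge r_0$. We construct such pairs within the restricted class.

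For the first bound, start from the two DGPs of Theorem 1. Draw $\tilde c_i\sim N(0,\varsigma^2)$ independently of everything else. Replacing $c_i$ by $c_i+\tilde c_i$ adds $\tilde c_i$ to every $y_{it}$, so the two sample distributions remain equal.

Now replace $c_i+\tilde c_i$ by $\tilde c_i$. Conditionally on $(x_i,u_i,c_i)$, this shifts a normal variable with variance $\varsigma^2$ by $c_i$. Each sample distribution therefore changes by at most $NE|c_i|/(\varsigma\sqrt{2\pi})$ in total variation. The resulting DGPs are in the restricted class, and their distance tends to zero as $\varsigma\to\infty$. Hence $r\ge g\sigma/\sqrt\lambda$ for all $g<\gamma_T$.

For the second bound, take $c_i=0$ and mutually independent $x_{it}\sim N(0,\lambda I_K/2)$ and $u_{it}\sim N(0,\sigma^2)$. The Kullback–Leibler divergence between the samples with $\beta=\pm r_0\ell$ is $NT\lambda r_0^2/\sigma^2$. By Pinsker's inequality, their distance is below $1-2\alpha$ whenever $r_0<(1-2\alpha)\sigma\sqrt{2/(NT\lambda)}$. ∎

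**Proof of Corollary 1.** The rate and the constant follow by comparing (9) and (10), since $\varepsilon\le1/2$ and $\gamma_T$ is of order $1/T$. For two observationally equivalent DGPs, (9) holds for both coefficient vectors at once with probability at least $1-2\alpha>0$. The triangle inequality and $N\to\infty$ bound their distance by $2\gamma_T\sigma/\sqrt\lambda$. Theorem 1 shows that this bound is approached. ∎

**Proof of Theorem 4.** Let $s^2$ be the population counterpart of $\hat s^2$, and let $\bar u_t=t^{-1}\sum_{j=0}^{t-1}u_j$. Then

$$\tilde y_t-\tilde x_t'b=u_t-\big(\bar u_t+\tilde x_t'(b-\beta)\big),$$

and $u_t$ is orthogonal to the term in parentheses. This gives a lower bound on $s^2$, while $b=\beta$ gives an upper bound:

$$\frac{\sigma^2|d|^2}\kappa\le EM^2\le s^2\le\sigma^2\sum_{t=1}^{T-1}d_t^2\Big(1+\frac1t\Big)\le\omega_T^2\sigma^2|d|^2.\tag{18}$$

The last step uses $\sum_td_t^2/t\le\min\{|d|^2,\gamma_T^2(1+\log T)\}$ and (4).

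Apply Lemma 2i to the vectors $d_t(\tilde x_t',u_t-\bar u_t)'$, to the vectors $a_t$, and to $M$. It shows that $\hat s^2$, $\hat G$ and $\|M\|_N^2$ have relative errors $O_p(N^{-1/2})$, uniformly in $T$. By (16)–(18) and $|d|<1$,

$$|\hat\beta-\beta|_{\hat G}\le\hat s\Big(1+\frac{O_p(1)}{|d|\sqrt N}\Big).$$

With probability tending to one uniformly, CE therefore contains every $b$ with

$$|b-\beta|_{\hat G}\le\frac{\hat s\log N}{2|d|\sqrt N}.$$

This proves part a. It also proves part c, because $\hat G=O_p(1)$ and $\hat s\to_ps>0$ for a fixed DGP. Part b follows from the upper bound in (18) and $\hat G\ge(1-o_p(1))\lambda|\rho|^2I_K$. ∎

**Proof of Theorem 5.** Let $P_t$ denote the sample projection on the span of $h_t$. For $t\ge2$, $\hat\eta_t=(I-P_t)\eta_t$ is orthogonal to that span, while $\hat\eta_s$ lies in it for $s<t$. Hence the $\hat\eta_t$ are mutually orthogonal in the sample, and $\Delta\hat x_t=P_t\Delta x_t+\hat\eta_{t-1}$ lies in the span of $h_t$.

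Let $\beta+\delta$ solve (11), and put $v_t=u_t-\hat\eta_t'\delta$. Then $e_t(\beta+\delta)=c+v_t-\hat x_t'\delta$. Theorem 2 is purely algebraic, so it applies with $(\hat x,v)$ in place of $(x,u)$. In this proof, $\hat G$ and $z_t$ are computed from $\hat x$.

Since $z_t$ lies in the span of $h_t$, we have $E_N[z_tv_t]=E_N[z_tP_tu_t]$. By (7),

$$\Big|\sum_tE_N[\delta'z_tv_t]\Big|\le2|\delta|_{\hat G}\,R,\qquad R^2=\sum_{t=2}^T\|P_tu_t\|_N^2.$$

Equation (8) and the orthogonality of the $\hat\eta_t$ now give

$$|\delta|_{\hat G}\le\Big\|\sum_td_tu_t\Big\|_N+\Big(\sum_td_t^2\|\hat\eta_t'\delta\|_N^2\Big)^{1/2}+4R.\tag{19}$$

By Lemma 2i, (15) holds for the second moments of $(h_T,\Delta x_T,u_1,\dots,u_T)$ with $\varepsilon=O_p(N^{-1/2})$, uniformly. Lemma 2ii then gives $R\le\varepsilon'\sigma\sqrt T$ and $\|P_t\eta_t'\delta\|_N\le\varepsilon'\tau|\delta|$ for all $\delta$. Also $\|\hat\eta_t'\delta\|_N\le\|\eta_t'\delta\|_N\le\sqrt{1+\varepsilon}\,\tau|\delta|$.

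Since $\hat x_t-x_t^*=P_t\eta_t$ for $t\ge2$ and $\hat x_1=x_1^*$,

$$|\delta|_{\hat G}\ge|\rho|\,|\delta|\big(\sqrt{(1-\varepsilon)\lambda}-2\varepsilon'\tau\big).$$

Substituting in (19) and dividing by $|\rho|$ yields

$$|\delta|\Big(\sqrt{(1-\varepsilon)\lambda}-2\varepsilon'\tau-\sqrt{1+\varepsilon}\,\gamma_T\tau\Big)\le\sqrt{1+\varepsilon}\,\gamma_T\sigma+\frac{4\varepsilon'\sigma\sqrt T}{|\rho|}.$$

The factor on the left is $\sqrt\lambda-\gamma_T\tau+O_p(N^{-1/2})$, which proves the bound.

A null vector $\delta$ of the Jacobian of (11) solves the same equations with $u=0$. It therefore satisfies the last inequality with right hand side zero, so $\delta=0$ once the factor is positive. This proves existence. ∎

**Proof of Theorem 6.** Let $c^\perp$ be the residual from projecting $c$ on $w$, and let $\Omega=E[c^\perp c^{\perp\prime}]\ge0$. The residual of $y_1$ on $w$ is $\nu=c^\perp+u_1$, so $F_1=\Sigma+\Omega$.

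The projection of $c^\perp$ on $\nu$ is $B_0\nu$, with $B_0=\Omega F_1^{-1}$. The residual of $y_2$ on $(w,y_1)$ is thus $c^\perp-B_0\nu+u_2$, and

$$F_2=F_1-\Omega F_1^{-1}\Omega=(I-B_0^2)F_1,\qquad\Sigma\le F_2\le2\Sigma.\tag{20}$$

The upper bound holds because $c^\perp-B_0\nu$ has a second moment matrix no larger than that of $c^\perp-\nu=-u_1$.

Put $\Lambda=F_1^{-1/2}\Omega F_1^{-1/2}$, so that $0\le\Lambda<I$ and $B_0=F_1^{1/2}\Lambda F_1^{-1/2}$. Then

$$B_0F_2=F_1^{1/2}(\Lambda-\Lambda^3)F_1^{1/2}$$

is symmetric and positive semi-definite. The same is therefore true of

$$Y=F_2^{-1/2}B_0F_2^{1/2}=F_2^{-1/2}(B_0F_2)F_2^{-1/2}.$$

By (20), $Y^2=I-F_2^{1/2}F_1^{-1}F_2^{1/2}$. Uniqueness of the positive semi-definite square root gives $B_0=B$.

Next, $\Psi_k=E[\Delta y_{1+k}\nu']F_1^{-1}$. This expression equals $I$ for $k=0$ and zero for $k<0$. For $k\ge1$,

$$\Delta y_{1+k}=\sum_{j=1}^p\Phi_j\Delta y_{1+k-j}+\Delta u_{1+k}.\tag{21}$$

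We have $E[\Delta u_2\nu']F_1^{-1}=-\Sigma F_1^{-1}=B-I$, and $E[\Delta u_{1+k}\nu']=0$ for $k\ge2$. Multiplying (21) by $\nu'F_1^{-1}$ and taking expectations gives (14). ∎

**Proof of Theorem 7.** Let $S$ be the second moment matrix of the observations. Let $\tilde S$ be any symmetric matrix with $(1-\varepsilon)S\le\tilde S\le(1+\varepsilon)S$, where $\varepsilon\le1/2$. A tilde marks quantities computed from $\tilde S$, including those given by (13) and (14). The constant $C$ depends only on $C_0$ and $p$. We first show that

$$\max_j\|\tilde\Phi_j-\Phi_j\|\le C\min\{\sqrt\varepsilon,\varepsilon/b_{\min}\}.\tag{22}$$

Residual second moments are minima of quadratic forms, so $(1-\varepsilon)F_t\le\tilde F_t\le(1+\varepsilon)F_t$. By (20) and $F_1\ge\Sigma$,

$$\|\tilde F_2-F_2\|+\|\tilde F_1^{-1}-F_1^{-1}\|\le C\varepsilon.$$

No upper bound on $F_1$ is needed here. Lemma 3 and (20) give $\|\tilde F_2^{\pm1/2}-F_2^{\pm1/2}\|\le C\varepsilon$.

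Thus $\tilde Q=I-\tilde F_2^{1/2}\tilde F_1^{-1}\tilde F_2^{1/2}$ is within $C\varepsilon$ of $Y^2\ge0$. Its negative eigenvalues are at most $C\varepsilon$ in absolute value, so $\|\tilde Q_+-Y^2\|\le C\varepsilon$ as well. Since $\lambda_{\min}(Y)=b_{\min}<1$, Lemma 3 yields

$$\|\tilde B-B\|\le C\min\{\sqrt\varepsilon,\varepsilon/b_{\min}\}.$$

For $k\le p$, let $r_k$ be the population residual of $\Delta y_{1+k}$ on $(w,y_1)$. Iterating (21) writes $\Delta y_{1+k}$ as a linear function of $(w,y_1)$ plus a combination of $\Delta u_2,\dots,\Delta u_{1+k}$ with bounded coefficients. Hence $\|Er_kr_k'\|\le C$.

For a unit vector $q$, the $\tilde S$-projection of $q'r_k$ on $(w,y_1)$ has norm at most $C\varepsilon$, by Lemma 2ii. Its coefficient on $y_1$ is $q'(\tilde\Psi_k-\Psi_k)$, so its norm is at least $|(\tilde\Psi_k-\Psi_k)'q|_{\tilde F_1}$. Since $\tilde F_1\ge I/(2C_0)$, we get $\|\tilde\Psi_k-\Psi_k\|\le C\varepsilon$. The matrices $B$ and $\Psi_k$ are bounded, by (20) and (14). The recursion (14) now gives (22).

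**a.** By Lemma 2i, we can apply (22) to the sample second moment matrix $\hat S$, with $\varepsilon=O_p(N^{-1/2})$ uniformly.

**b.** Let $\tilde S$ be the second moment matrix of the selected structure. Up to terms that do not depend on $\tilde S$, the log quasi-likelihood is

$$-\frac N2\sum_j(\mu_j-1-\log\mu_j),$$

where the $\mu_j$ are the eigenvalues of $\tilde S^{-1}\hat S$. At the true structure, the sum is $O_p(N^{-1})$ uniformly. It is no larger at the selected structure, so there every $\mu_j$ is $1+O_p(N^{-1/2})$.

Thus (22) applies with $\varepsilon=O_p(N^{-1/2})$. By Theorem 6, the $\tilde\Phi_j$ are the coefficients of the selected structure.

**c.** Set $w=0$. Let all components but the first be independent standard Gaussian white noise. Let the first be a Gaussian first-order autoregression with coefficient $\theta=1-a$, error variance $1-a$ and effect variance $a$, where $0\le a\le1/2$. Assumption 3 holds, and for this component

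$$\Delta y_t=\theta^{t-1}c+u_t-a\sum_{s<t}\theta^{t-1-s}u_s.$$

Its variances are $a+(1-a)+O(a^2)$ and its autocovariances are $a-a+O(a^2)$. The covariance matrix of $(\Delta y_1,\dots,\Delta y_T)$ is therefore $I_T+O(a^2)$.

The Kullback–Leibler divergence of the sample from the one with $a=0$ is then $O(Na^4)$. Take $a=3c_0N^{-1/4}$ with $c_0$ small. Pinsker's inequality and the two point argument in the proof of Theorem 3b complete the proof. ∎

## References

Ahn, S.C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. *Journal of Econometrics* **68**, 5–27.

Alvarez, J. and M. Arellano (2022). Robust likelihood estimation of dynamic panel data models. *Journal of Econometrics* **226**, 21–61.

Andrews, D.W.K., M. Li and Y. Zheng (2026). Robust inference for the regression coefficients in dynamic panel data models. arXiv:2612.20343.

Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. *Review of Economic Studies* **58**, 277–297.

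Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* **68**, 29–51.

Armstrong, T.B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* **12**, 77–108.

Bai, J. and P. Mones (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.

Binder, M., C. Hsiao and M.H. Pesaran (2005). Estimation and inference in short panel vector autoregressions with unit roots and cointegration. *Econometric Theory* **21**, 795–837.

Blundell, R. and S. Bond (1998). Initial conditions and moment restrictions in dynamic panel data models. *Journal of Econometrics* **87**, 115–143.

Bun, M.J.G., M.A. Carree and A. Juodis (2017). On maximum likelihood estimation of dynamic panel data models. *Oxford Bulletin of Economics and Statistics* **79**, 463–494.

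Bun, M.J.G. and F. Kleibergen (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. *Econometric Theory* **38**, 689–751. arXiv:2105.08346.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* **226**, 4–20.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* **65**, 1365–1387.

Everaert, G. (2013). Orthogonal to backward mean transformation for dynamic panel data models. *Econometrics Journal* **16**, 179–221.

Fan, K., O. Taussky and J. Todd (1955). Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik* **59**, 73–90.

Juodis, A. (2018). First difference transformation in panel VAR models: Robustness, estimation, and inference. *Econometric Reviews* **37**, 650–693.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* **73**, 1103–1123.

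Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. *Journal of Econometrics* **173**, 175–188.

Kruiniger, H. (2026). Uniform quasi ML based inference for the panel AR(1) model. arXiv:2508.20855.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Mikusheva, A., M. Sølvsten and B. Jing (2026). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860.

Nickell, S.J. (1981). Biases in dynamic models with fixed effects. *Econometrica* **49**, 1417–1426.

So, B.S. and D.W. Shin (1999). Recursive mean adjustment in time-series inferences. *Statistics & Probability Letters* **43**, 65–73.

Stock, J.H. and J.H. Wright (2000). GMM with weak identification. *Econometrica* **68**, 1055–1096.
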